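\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\Csp}{CSP}
\newcommand{\EI}{\mathcal{EI}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PN}{\mathcal{P}(\mathbb{N})}
\newcommand{\D}{\mathcal{D}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{Tractable Set Constraints via Venn Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set constraint is a Boolean combination of equations between expressions
built from set variables by union, intersection, and complement. Bodirsky
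and Hils defined a class $\EI$ of such constraints and proved that it is
maximal tractable: every finite language from $\EI$ has a constraint
satisfaction problem that is solvable in quadratic time, whereas every set
constraint language properly containing $\EI$ has an NP-hard finite
sublanguage. We give a short elementary proof of both statements. It rests
on the observation that the operation defining $\EI$ acts on Venn diagrams
by forming their union and closing it under intersection. Tractability then
follows from one reduction to propositional Horn satisfiability, and
maximality from one gadget for 3SAT. The proof needs no normal forms, no
model theory, and no clone theory.
\end{abstract}

\section{Introduction}

In a \emph{constraint satisfaction problem} (CSP) one looks for values of
finitely many variables that meet a given list of constraints. In a
\emph{set CSP} the values are sets, and typical constraints are
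$x\subseteq y$, $x\neq y$, and $x\cap y\subseteq z$. The complexity of the
problem depends on the \emph{constraint language}, that is, on the relations
that may occur in the input. We consider languages whose relations have
quantifier-free definitions in the Boolean algebra of subsets of $\N$. For
finite languages of this kind the CSP lies in NP, and it can be
NP-hard~\cite{MO}.

Drakengren and Jonsson~\cite{DJ} found a polynomial-time algorithm for
clauses consisting of disequalities and one inclusion or disjointness
statement. Bodirsky and Hils~\cite{BH}, following a conference paper with
Krimkevitch~\cite{BHK}, extended this language to the class $\EI$ of all
quantifier-free definable relations preserved by a certain binary operation
$ei$. Their main result has two parts.
\begin{itemize}
\item \emph{Tractability.} For every finite language $\Gamma\subseteq\EI$,
the problem $\Csp(\Gamma)$ can be solved in quadratic time.
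\item \emph{Maximality.} Every set constraint language that properly
contains $\EI$ has a finite sublanguage with an NP-hard CSP.
\end{itemize}
For the first part they rewrite the relations into so-called Horn-Horn
formulas, which are correct on the range of an auxiliary map, and they solve
these formulas by two nested resolution procedures. For the second part they
move to the countable atomless Boolean algebra, construct an analogue of
$ei$ there, and analyse the operations it generates. They conclude with the
preservation theorem for $\omega$-categorical structures and a hardness
result for equality constraints.

\paragraph{Contributions and Outline.}
We prove both parts by working with the \emph{diagram} of an assignment,
which lists the non-empty regions of its Venn diagram
(Section~\ref{sect:languages}). On diagrams, $ei$ is a simple finite
operation (Section~\ref{sect:ei}), and two independent arguments finish the
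proof.

In Section~\ref{sect:algorithm} we describe a solution by one witness for
each region of each constraint. The conditions on the witnesses are closed
under bitwise conjunction, so they form a propositional Horn formula of
quadratic size. In Section~\ref{sect:maximality} we take any set relation
$R\notin\EI$ and read off, from a pair of diagrams on which $ei$ violates
$R$, a relation $Q\in\EI$ such that $R$ and $Q$ together express a Boolean
choice. This gives an explicit NP-hard language with three relations. The
only results that we import are two textbook facts on propositional Horn
clauses and the NP-hardness of 3SAT.

Section~\ref{sect:horn-horn} is not needed for either part. It serves to
recover two further results of~\cite{BH}: Horn-Horn relations belong to
$\EI$, and the quadratic bound also holds for Horn-Horn clauses of unbounded
length.

\subsection*{Application Areas and Related Literature}

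\paragraph{Applications.}
Set constraints occur in program verification, description logics, and
spatial reasoning. We refer to~\cite{BH} for an account of these
connections.

\paragraph{Diagrams and Types.}
Splitting set expressions into Venn regions goes back to Boole, and the
diagram of a tuple is just its quantifier-free type. The action of $ei$ on
diagrams is a reformulation of properties of $ei$ established
in~\cite[Fact~6 and Lemma~11]{BH}; we derive it from the definition.
Bodirsky and Mottet~\cite{BM} use types to reduce CSPs for reducts of
finitely bounded relational structures to finite-domain CSPs. Our reduction
is in the same spirit, but it has a different form, chosen to give the
quadratic bound.

\paragraph{Witnesses and Consistency.}
Assembling a solution from one Boolean assignment for each disequation is
the \emph{independence} technique of Marriott and Odersky~\cite{MO}, which
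also underlies the algorithm in~\cite{BH}. Keeping one copy of the variables
for each local choice is familiar from the singleton arc consistency
algorithm of Bessiere and Debruyne~\cite{BD}. Bodirsky and Chen~\cite{BC}
apply the related peek arc consistency procedure to certain tractable set
constraints.

\section{Constraint Satisfaction Problems}

A \emph{constraint language} $\Gamma$ is a set of relations over a common
domain, and a \emph{sublanguage} is a subset of it. For finite $\Gamma$, an
instance of $\Csp(\Gamma)$ is a finite set $\Phi$ of \emph{constraints}
$R(x_1,\dots,x_k)$, where $R\in\Gamma$ and the $x_j$ are variables, not
necessarily distinct. The question is whether some assignment of domain
elements to the variables satisfies all of $\Phi$. The language is fixed and
not part of the input, and running times refer to the usual random access
machine.

A propositional clause is \emph{Horn} if at most one of its literals is
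positive. A \emph{Horn formula} is a conjunction of such clauses.

\begin{fact}\label{fact:horn}
\leavevmode
\begin{enumerate}
\item Every subset of $\{0,1\}^n$ that is closed under bitwise conjunction
is the set of models of a Horn formula in $n$ variables
{\rm(\cite{McKinsey,Horn}; see also~\cite{Schaefer})}.
\item Satisfiability of Horn formulas can be decided in linear
time~{\rm\cite{DG}}.
\end{enumerate}
\end{fact}

\section{Set Constraint Languages}\label{sect:languages}

Let $\mathfrak S$ be the Boolean algebra on $\PN$, with intersection
$\sqcap$, union $\sqcup$, complement $x\mapsto\bar x$, and constants
$\zero=\emptyset$ and $\one=\N$. We write $\sqsubseteq$ for its order. A
\emph{set relation} is a relation with a quantifier-free definition in
$\mathfrak S$, and a \emph{set constraint language} is a set of set
relations. We regard a relation as a set of assignments $s\colon V\to\PN$,
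where $V$ is a finite set of variables or coordinates.

\begin{defn}
A \emph{diagram on $V$} is a non-empty family of subsets of $V$. For
$s\colon V\to\PN$ and $n\in\N$, the \emph{pattern} of $n$ is
$s[n]=\{v\in V\mid n\in s(v)\}$, and the \emph{diagram of $s$} is
\[ D(s)=\{s[n]\mid n\in\N\}. \]
For a relation $R$ we put $\D(R)=\{D(s)\mid s\in R\}$.
\end{defn}

\begin{lem}\label{lem:diagram}
Every diagram on $V$ is the diagram of an assignment. A relation is a set
relation if and only if membership of $s$ in it depends only on $D(s)$.
\end{lem}
\begin{proof}
Given a diagram $A$, choose a surjection $f\colon\N\to A$ and put
$s(v)=\{n\mid v\in f(n)\}$. Then $s[n]=f(n)$, so $D(s)=A$.

Whether $n$ belongs to the value of a term under $s$ depends only on $s[n]$.
Hence the truth of an equation, and so of any quantifier-free formula,
depends only on $D(s)$. Conversely, $p\in D(s)$ is expressed by
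$\bigsqcap_{v\in p}v\sqcap\bigsqcap_{v\in V\setminus p}\bar v\neq\zero$, and
every property of $D(s)$ is a Boolean combination of these finitely many
statements.
\end{proof}

For a family $A$ of subsets of $V$, let $\cl A$ be its closure under
intersection, that is, the family of all intersections of one or more
members of $A$. For $X\subseteq V$ let $A|_X=\{p\cap X\mid p\in A\}$.
Directly from the definitions,
\begin{equation}\label{eq:restrict}
D(s|_X)=D(s)|_X \qquad\text{and}\qquad \cl A|_X=\cl{A|_X}.
\end{equation}

\section{$\EI$ Set Constraints}\label{sect:ei}

Fix a bijection $G$ from $\N$ onto the set of finite non-empty subsets of
$\N$. As in~\cite{BH}, put
\[
i(x,y)=\{2n\mid n\in x\}\cup\{2n+1\mid n\in y\},\qquad
e(x)=\{n\mid G(n)\subseteq x\},
\]
and $ei(x,y)=e(i(x,y))$. Observe that $ei(\zero,\zero)=\zero$ and
$ei(\one,\one)=\one$. These operations are applied to assignments variable
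by variable.

\begin{defn}[\cite{BH}]
$\EI$ is the class of set relations $R$ that are \emph{preserved} by $ei$,
meaning that $ei(s,s')\in R$ for all $s,s'\in R$.
\end{defn}

\begin{lem}\label{lem:ei}
For all assignments $s,s'\colon V\to\PN$ we have
\begin{equation}\label{eq:ei}
D(ei(s,s'))=\cl{D(s)\cup D(s')}.
\end{equation}
Hence a set relation $R$ is in $\EI$ if and only if $\cl{A\cup B}\in\D(R)$
for all $A,B\in\D(R)$. In this case $\cl M\in\D(R)$ whenever $M$ is a union
of one or more members of $\D(R)$.
\end{lem}
\begin{proof}
Under $i(s,s')$, the number $2n$ has pattern $s[n]$ and $2n+1$ has pattern
$s'[n]$, so $D(i(s,s'))=D(s)\cup D(s')$. Under $e(s)$, the number $n$ has
pattern $\bigcap_{j\in G(n)}s[j]$, so $D(e(s))=\cl{D(s)}$. This
proves~\eqref{eq:ei}, and the criterion follows by Lemma~\ref{lem:diagram}.
The last statement follows by induction on the number of members, starting
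from $\cl A=\cl{A\cup A}$ and using $\cl{M\cup A}=\cl{\cl M\cup A}$.
\end{proof}

\section{Horn-Horn Set Constraints}\label{sect:horn-horn}

The reader who wants only the main result may skip this section. An
\emph{inner clause} is a union of variables and complemented variables. A
\emph{Horn-Horn clause}~\cite{BH} is a formula
\begin{equation}\label{eq:hh}
t_1\neq\one\;\vee\;\dots\;\vee\;t_r\neq\one\;\vee\;t_0=\one,
\end{equation}
where each $t_j$ is an intersection of inner clauses, and each inner clause
of $t_0$ has at most one uncomplemented variable. A clause without positive
literal is the case $t_0=\zero$. A relation is \emph{Horn-Horn} if a
conjunction of such clauses defines it. The relations of Drakengren and
Jonsson are examples, and so is $x\sqcap y\sqsubseteq z$.

\begin{prop}\label{prop:hh}
Every Horn-Horn relation is in $\EI$.
\end{prop}
\begin{proof}
It suffices to treat one clause~\eqref{eq:hh}. Read patterns as truth
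assignments. Let $P$ be the family of patterns satisfying all of
$t_1,\dots,t_r$, and let $H$ be the family of those satisfying $t_0$. Then
$\cl H=H$, because $t_0$ is a Horn formula, and the clause says
\begin{equation}\label{eq:PH}
D(s)\subseteq P\;\Longrightarrow\;D(s)\subseteq H.
\end{equation}
If the diagrams $A$ and $B$ have this property and
$\cl{A\cup B}\subseteq P$, then $A,B\subseteq H$, and therefore
$\cl{A\cup B}\subseteq H$. Now apply Lemma~\ref{lem:ei}.
\end{proof}

\begin{prop}\label{prop:uniform}
Satisfiability of finite sets of Horn-Horn clauses reduces in linear time to
$\Csp(\Gamma_0)$ for a fixed finite language $\Gamma_0\subseteq\EI$.
\end{prop}
\begin{proof}
Let $\Gamma_0$ consist of the five Horn-Horn relations
\[
x=\zero,\qquad x=\one,\qquad x\sqcap y\sqsubseteq z,\qquad
x\neq\zero\vee y\neq\zero\vee z=\zero,\qquad x\neq\zero\vee y=\one.
\]
The first two let us use constants. With fresh variables $z_0,\dots,z_n$ we
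can express $x_1\sqcap\dots\sqcap x_n\sqsubseteq y$ by the chain $z_0=\one$,
$z_{j-1}\sqcap x_j\sqsubseteq z_j$ for $1\le j\le n$, and
$z_n\sqcap z_n\sqsubseteq y$. Likewise we can express
$x_1\neq\zero\vee\dots\vee x_n\neq\zero\vee y=\one$ by $z_0=\zero$,
$z_{j-1}\neq\zero\vee x_j\neq\zero\vee z_j=\zero$ for $1\le j\le n$, and
$z_n\neq\zero\vee y=\one$.

For a clause~\eqref{eq:hh}, take a fresh variable $g$, and a fresh variable
$z_E$ for each inner clause $E$ of $t_1,\dots,t_r$. Replace the clause by
\[
z_E\sqsubseteq\overline E\ \text{ for all }E,\qquad
g\sqsubseteq t_0,\qquad
\Big(\bigvee\nolimits_E z_E\neq\zero\Big)\vee g=\one.
\]
These conditions imply~\eqref{eq:hh}. Conversely, if~\eqref{eq:hh} holds,
they are satisfied by $z_E=\overline E$ and $g=t_0$. The two kinds of
inclusions split into inclusions $x_1\sqcap\dots\sqcap x_n\sqsubseteq y$,
where $y$ is a variable or $\zero$, of linear total length.
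\end{proof}

\section{Algorithm for $\EI$ Set Constraints}\label{sect:algorithm}

Fix a finite language $\Gamma\subseteq\EI$ whose relations have arity at
most $k$. Let $\Phi$ be an instance with $m\ge1$ constraints, and let $V$ be
the set of variables that occur in it. For $\phi\in\Phi$, let $V_\phi$ be
the set of variables of $\phi$, and let $\D(\phi)$ be the set of diagrams of
the assignments $V_\phi\to\PN$ that satisfy $\phi$. These assignments form a
set relation preserved by $ei$, so Lemma~\ref{lem:ei} applies to $\D(\phi)$.
By Lemma~\ref{lem:diagram} and~\eqref{eq:restrict}, $\Phi$ is satisfiable if
and only if there is a diagram $T$ on $V$ with
\begin{equation}\label{eq:solution}
T|_{V_\phi}\in\D(\phi)\qquad\text{for all }\phi\in\Phi.
\end{equation}

Such a $T$ may be exponentially large. We therefore record only its
restrictions to the constraints, together with one member of $T$ for each
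pattern in a restriction.

\begin{defn}
A \emph{certificate} for $\Phi$ consists of a family $M_\phi$ of subsets of
$V_\phi$ for each $\phi\in\Phi$, and a set $w_{\phi,p}\subseteq V$ for each
$\phi\in\Phi$ and $p\subseteq V_\phi$, such that the following hold for all
$\phi,\psi\in\Phi$ and $p\subseteq V_\phi$.
\begin{enumerate}
\item[(a)] $M_\phi$ is a union of one or more members of $\D(\phi)$.
\item[(b)] If $p\in M_\phi$, then $w_{\phi,p}\cap V_\phi=p$ and
$w_{\phi,p}\cap V_\psi\in\cl{M_\psi}$.\\
If $p\notin M_\phi$, then $w_{\phi,p}\supseteq V_\phi\cup V_\psi$.
\end{enumerate}
\end{defn}

The second line of (b) makes unused witnesses neutral for intersection. It
will be needed only to obtain a Horn formula.

\begin{lem}\label{lem:certificate}
$\Phi$ is satisfiable if and only if it has a certificate.
\end{lem}
\begin{proof}
Given $T$ as in~\eqref{eq:solution}, put $M_\phi=T|_{V_\phi}$. For
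$p\in M_\phi$ choose $w_{\phi,p}\in T$ with $w_{\phi,p}\cap V_\phi=p$, and
for $p\notin M_\phi$ put $w_{\phi,p}=V$. This is a certificate.

Conversely, given a certificate, let
$W=\{w_{\phi,p}\mid\phi\in\Phi,\ p\in M_\phi\}$, which is non-empty by~(a).
For every $\psi\in\Phi$, condition~(b) gives
$M_\psi\subseteq W|_{V_\psi}\subseteq\cl{M_\psi}$. Hence,
by~\eqref{eq:restrict},
\[ \cl W|_{V_\psi}=\cl{W|_{V_\psi}}=\cl{M_\psi}, \]
and this diagram lies in $\D(\psi)$ by~(a) and Lemma~\ref{lem:ei}. So
$T=\cl W$ satisfies~\eqref{eq:solution}.
\end{proof}

\begin{thm}\label{thm:tractable}
For every finite language $\Gamma\subseteq\EI$, the problem $\Csp(\Gamma)$
can be solved in quadratic time.
\end{thm}
\begin{proof}
Encode a candidate $(M,w)$ for a certificate by the truth values of the
statements ``$p\notin M_\phi$'' and ``$v\in w_{\phi,p}$''. Since
$|V|\le km$, these are $O(m^2)$ bits. There are $m$ conditions of type~(a)
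and at most $2^km^2$ of type~(b), one for each triple $(\phi,p,\psi)$. Each
condition involves at most $2^k+2k+1$ bits.

We claim that each condition is closed under bitwise conjunction. The
conjunction of two candidates $(M,w)$ and $(M',w')$ has the families
$M_\phi\cup M'_\phi$ and the sets $w_{\phi,p}\cap w'_{\phi,p}$. So the claim
is clear for~(a). Suppose that both candidates satisfy~(b) for
$(\phi,p,\psi)$, and write $u=w_{\phi,p}\cap w'_{\phi,p}$.
\begin{itemize}
\item If $p$ lies in both $M_\phi$ and $M'_\phi$, then $u\cap V_\phi=p$.
Moreover, $u\cap V_\psi$ is the intersection of a member of $\cl{M_\psi}$
with a member of $\cl{M'_\psi}$, so it lies in $\cl{M_\psi\cup M'_\psi}$.
\item If $p$ lies in exactly one of them, say in $M_\phi$, then $u$ agrees
with $w_{\phi,p}$ on $V_\phi\cup V_\psi$. So $u\cap V_\phi=p$ and
$u\cap V_\psi\in\cl{M_\psi}\subseteq\cl{M_\psi\cup M'_\psi}$.
\item If $p$ lies in neither, then $u\supseteq V_\phi\cup V_\psi$.
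\end{itemize}
This proves the claim.

By Fact~\ref{fact:horn}(1), each condition is equivalent to a Horn formula
in the bits that it involves. This formula has constant size. It depends
only on the relations in $\phi$ and $\psi$, on which of their variables
coincide, and on $p$, so it can be looked up in a fixed finite table. In
time $O(m^2)$ we thus obtain a Horn formula whose models are the
certificates for $\Phi$. By Lemma~\ref{lem:certificate} and
Fact~\ref{fact:horn}(2), we can decide $\Phi$ in time $O(m^2)$.
\end{proof}

Together with Proposition~\ref{prop:uniform}, the theorem also gives the
bound of~\cite{BH} for clauses of arbitrary length.

\begin{cor}
Satisfiability over $\mathfrak S$ of finite sets of Horn-Horn clauses can be
decided in quadratic time.
\end{cor}

\section{Maximality}\label{sect:maximality}

Suppose that $R$ allows two diagrams but forbids the diagram that $ei$ makes
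from them. We attach opposite truth values to the two allowed diagrams. The
resulting relation belongs to $\EI$ once we add the forbidden diagram to it,
and $R$ removes that diagram again. A particular relation of $\EI$ that
hides a disjunction in a similar way appears in~\cite[Section~5,
Example~6]{BH}.

\begin{lem}\label{lem:choice}
For every set relation $R\notin\EI$ there is a relation $Q\in\EI$ such that
the formula $\exists\vec x\,\big(R(\vec x)\wedge Q(\vec x,y,z)\big)$ defines
the relation $\{(\one,\zero),(\zero,\one)\}$.
\end{lem}
\begin{proof}
We first find $A,B\in\D(R)$ such that $C=\cl{A\cup B}$ satisfies
\begin{equation}\label{eq:ABC}
C\notin\D(R),\qquad \cl A\in\{A,C\},\qquad \cl B\in\{B,C\}.
\end{equation}
If some $A\in\D(R)$ has $\cl A\notin\D(R)$, take this $A$ and $B=A$.
Otherwise, use Lemma~\ref{lem:ei} to choose $A,B\in\D(R)$ with
$\cl{A\cup B}\notin\D(R)$, and replace them by $\cl A$ and $\cl B$. These
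are still in $\D(R)$, and $C$ is unchanged.

Let $Q(\vec x,y,z)$ be the relation
\[
\big(D(\vec x)=A\wedge y=\one\wedge z=\zero\big)\;\vee\;
\big(D(\vec x)=B\wedge y=\zero\wedge z=\one\big)\;\vee\;
D(\vec x)=C.
\]
It is a set relation by Lemma~\ref{lem:diagram}. Apply $ei$ to two tuples of
$Q$, and compute the diagram of the $\vec x$-part of the image
by~\eqref{eq:ei}. If both tuples satisfy the first disjunct, this diagram is
$\cl A\in\{A,C\}$, and the image still has $y=\one$ and $z=\zero$. So the
image satisfies the first or the third disjunct. The same argument applies
if both tuples satisfy the second disjunct. In all other cases the diagram
is $\cl{A\cup B}$, $\cl{A\cup C}$, $\cl{B\cup C}$, or $\cl C$, and each of
these equals $C$. Hence $Q\in\EI$.

Finally, $R(\vec x)$ excludes the third disjunct because $C\notin\D(R)$, and
it is compatible with each of the first two because $A,B\in\D(R)$.
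\end{proof}

\begin{thm}\label{thm:maximal}
Every set constraint language $\Gamma$ that properly contains $\EI$ has a
sublanguage with three relations whose CSP is NP-hard.
\end{thm}
\begin{proof}
Choose $R\in\Gamma\setminus\EI$, and let $Q$ be as in
Lemma~\ref{lem:choice}. Let $N(x,y,z)$ be the relation
$x\sqcap y\sqcap z=\zero$. Its diagrams are those that omit the pattern
$\{x,y,z\}$, so $N\in\EI$ by Lemma~\ref{lem:ei}. We reduce 3SAT, which is
NP-hard~\cite{Karp}, to $\Csp(\{R,Q,N\})$.

For each propositional variable $u$, take set variables $y_u,y_{\neg u}$, a
tuple $\vec x_u$ of fresh variables, and the constraints $R(\vec x_u)$ and
$Q(\vec x_u,y_u,y_{\neg u})$. By Lemma~\ref{lem:choice}, they say precisely
that one of $y_u,y_{\neg u}$ is $\one$ and the other is $\zero$. The
possible values of these variables therefore correspond to the truth
assignments, where a literal $l$ is true if $y_l=\one$. For each clause
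$l_1\vee l_2\vee l_3$ add the constraint
$N(y_{\neg l_1},y_{\neg l_2},y_{\neg l_3})$, reading $\neg\neg u$ as $u$. It
holds exactly when the clause is true. So the resulting instance, which has
linear size, is satisfiable if and only if the 3SAT instance is.
\end{proof}

\section{Concluding Remarks}

Theorems~\ref{thm:tractable} and~\ref{thm:maximal} together are the main
result of Bodirsky and Hils. Both were obtained from the single
identity~\eqref{eq:ei}. That identity also shows that $\EI$ does not depend
on the bijection $G$, and it makes membership in $\EI$ a finite check on the
diagrams of a relation.

Diagrams also answer a question from~\cite[Section~5, Example~7]{BH}. It is
shown there that
\[
(x\sqcup y\neq\one\;\vee\;u\sqcup v=\one)\;\wedge\;
\bar x\sqcup y\neq\one\;\wedge\;x\sqcup\bar y\neq\one
\]
is preserved by both $e$ and $i$, and the authors suspect that it has no
Horn-Horn equivalent. This is correct. By~\eqref{eq:PH}, a Horn-Horn clause
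that holds for a diagram $A$ holds for every diagram $T$ with
$A\subseteq T\subseteq\cl A$. But the formula above holds for
$A=\{\{x,u\},\{x,v\},\{y,u\}\}$ and fails for $T=A\cup\{\{x\}\}$.

\begin{thebibliography}{BHK11}

\bibitem[BC10]{BC}
M.~Bodirsky and H.~Chen.
Peek arc consistency.
\emph{Theoretical Computer Science}, 411(2):445--453, 2010.

\bibitem[BD05]{BD}
C.~Bessiere and R.~Debruyne.
Optimal and suboptimal singleton arc consistency algorithms.
In \emph{Proceedings of IJCAI}, 2005.

\bibitem[BH12]{BH}
M.~Bodirsky and M.~Hils.
Tractable set constraints.
\emph{Journal of Artificial Intelligence Research}, 45:731--759, 2012.
Our description and numbering follow the preprint arXiv:1104.1045.

\bibitem[BHK11]{BHK}
M.~Bodirsky, M.~Hils, and A.~Krimkevitch.
Tractable set constraints.
In \emph{Proceedings of IJCAI}, 2011.

\bibitem[BM18]{BM}
M.~Bodirsky and A.~Mottet.
A dichotomy for first-order reducts of unary structures.
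\emph{Logical Methods in Computer Science}, 14(2), 2018.

\bibitem[DG84]{DG}
W.~F. Dowling and J.~H. Gallier.
Linear-time algorithms for testing the satisfiability of propositional Horn
formulae.
\emph{Journal of Logic Programming}, 1(3):267--284, 1984.

\bibitem[DJ98]{DJ}
T.~Drakengren and P.~Jonsson.
Reasoning about set constraints applied to tractable inference in
intuitionistic logic.
\emph{Journal of Logic and Computation}, 8(6):855--875, 1998.

\bibitem[Hor51]{Horn}
A.~Horn.
On sentences which are true of direct unions of algebras.
\emph{Journal of Symbolic Logic}, 16(1):14--21, 1951.

\bibitem[Kar72]{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[McK43]{McKinsey}
J.~C.~C. McKinsey.
The decision problem for some classes of sentences without quantifiers.
\emph{Journal of Symbolic Logic}, 8:61--76, 1943.

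\bibitem[MO96]{MO}
K.~Marriott and M.~Odersky.
Negative Boolean constraints.
\emph{Theoretical Computer Science}, 160:365--380, 1996.

\bibitem[Sch78]{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of STOC}, pages 216--226, 1978.

\end{thebibliography}

\end{document}
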